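# A SHORT CONVERGENCE PROOF FOR CONJUGATE GRADIENT BOOSTING, WITH A CORRECTION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Choi, Jeong, Park, Seo and Min proposed a conjugate gradient algorithm for boosting and stated that it always converges. That statement is false as printed: on a $2\times3$ problem it fails from almost every initial point. In this article, we give a short direct proof of it for every run whose step sizes have infinite sum, and show that it fails for every other infinite run. After one change to the line search, the same estimates give the full conclusion for all data and initial points, with an explicit iteration bound.

## 1. INTRODUCTION

Boosting combines weak classifiers into a weighted vote [4]. Choosing all the weights at once, with their sum fixed, amounts to minimizing a log-sum-exponential function on a simplex [10]. Choi, Jeong, Park, Seo and Min [3] treat this problem with the modified Polak–Ribière–Polyak (MPRP) direction of Zhang, Zhou and Li [12], extending C. Li's method for non-negativity constraints [7]. Their main result [3, Theorem 2] asserts that the stopping quantity has lower limit zero and that a minimizer is a limit point of the iterates.

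**This theorem cannot be proved as printed, because both assertions can fail.** The line search discards infeasible trial points, so the iterates may approach a face of the simplex forever without reaching it. Such jamming is a classical danger for feasible direction methods [11]. The gap in the published proof is [3, Remark 1], which sets infeasible trial points aside as exceptional. In this article, we prove the theorem for exactly those runs of the original algorithm for which it is true, and for all runs of a repaired algorithm.

The proof in [3] follows the pattern of [7, 12]. It assumes that convergence fails, shows that the displacements tend to zero, bounds the directions by a geometric recursion, and then separates two cases with a subsequence of step sizes. Our proof needs none of these steps. For a convex function, the line search test itself gives $\alpha_k\|d_k\|^2\le\|g_k\|^2/\delta$. This cancels the denominator of the MPRP formula and bounds the next direction at once.

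The cancellation is an old device. Polak and Ribière [9] obtain it from strong convexity and exact line searches, and Grippo and Lucidi [5] build such a cap on the step into their line search. Our observation is that convexity alone supplies the cap for the line search of [3]. In related work, L. Li and Zhou [8] strengthen the unconstrained MPRP theorem under the standard Armijo rule. Hamana and Narushima [6] bound a three-term direction by modifying its denominator, and fall back on a proximal gradient step when the trial step is too short. Our repair is a fallback of that familiar kind. The proofs below do not rely on any result of these papers.

Section 2 sets up the problem, section 3 proves convergence, and section 4 shows that the hypothesis on the original algorithm can be neither removed nor weakened.

## 2. MATHEMATICAL FORMULATION OF BOOSTING

Let $A\in\{\pm1\}^{M\times N}$, where $a_{ij}=1$ means that weak classifier $j$ is correct on example $i$. Given $T>0$, the problem is to minimize

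$$f(w)=\log\sum_{i=1}^M e^{-(Aw)_i}\quad\text{on}\quad V=\{w\in\mathbb R^N: w\ge0,\ w\cdot\mathbf 1=1/T\}.$$

Write $g=\nabla f$, $f^*=\min_V f$ and $L=N$. Norms are Euclidean.

**Lemma 1.** *The gradient $g$ is $L$-Lipschitz, and for all $w,v\in\mathbb R^N$,*

$$0\le f(w+v)-f(w)-g(w)\cdot v\le \tfrac L2\|v\|^2. \tag{2.1}$$

*Proof.* The number $v\cdot\nabla^2f(w)v$ is the variance of $(Av)_i$ under probabilities proportional to $e^{-(Aw)_i}$. Since $(Av)_i^2\le N\|v\|^2$, it lies in $[0,L\|v\|^2]$. Both claims follow by integration. □

## 3. CONJUGATE GRADIENT METHOD

**Definition 1.** *(Feasible direction)* For $w\in V$, the feasible cone and the tangent space are

$$C_w=\{v: v\cdot\mathbf 1=0,\ v_i\ge0\text{ whenever }w_i=0\},\qquad T_w=C_w\cap(-C_w).$$

Let $p=p(w)$ be the point of $C_w$ nearest to $-g=-g(w)$. It is written $(-g)^f$ in [3].

Differentiating $\|g+p+tv\|^2$ at $t=0^+$, for $v\in C_w$ and for $v=-p$, gives

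$$(g+p)\cdot v\ge0\quad(v\in C_w),\qquad (g+p)\cdot p=0. \tag{3.1}$$

In particular, $\|p\|\le\|g\|$ and $g+p\perp T_w$. If $w^*$ is a minimizer, then $w^*-w\in C_w$, so

$$f(w)-f^*\le-g\cdot(w^*-w)\le p\cdot(w^*-w)\le\tfrac{\sqrt2}{T}\|p\|. \tag{3.2}$$

**Definition 2.** *(MPRP direction)* Write $g_k=g(w_k)$ and $p_k=p(w_k)$. Set $d_0=p_0$ and

$$d_{k+1}=p_{k+1}+\frac{(p_{k+1}\cdot u)\,y-(p_{k+1}\cdot y)\,u}{\|g_k\|^2}, \tag{3.3}$$

where $u$ and $y$ are the orthogonal projections of $d_k$ and $g_{k+1}-g_k$ onto $T_{w_{k+1}}$.

This is [3, Definition 4]. The fraction lies in $T_{w_{k+1}}$ and is orthogonal to $p_{k+1}$, hence also to $g_{k+1}$. Therefore $d_k\in C_{w_k}$ and

$$-g_k\cdot d_k=p_k\cdot d_k=\|p_k\|^2.$$

Thus the stopping quantity $(-g_k)^f\cdot d_k$ of [3] is $\|p_k\|^2$, and (2.1) becomes

$$\alpha\|p_k\|^2-\tfrac L2\alpha^2\|d_k\|^2\ \le\ f(w_k)-f(w_k+\alpha d_k)\ \le\ \alpha\|p_k\|^2. \tag{3.4}$$

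**Algorithm A** ([3, Algorithm 2]). Given $w_0\in V$, $\rho\in(0,1)$, $\delta>0$ and $\epsilon\ge0$, repeat for $k=0,1,\dots$:

1. Compute $p_k$ and $d_k$. Stop if $\|p_k\|^2\le\epsilon$.
2. Let $s_k=\|p_k\|^2/(d_k\cdot\nabla^2f(w_k)d_k)$. Let $\alpha_k$ be the largest $\alpha\in\{s_k,\rho s_k,\rho^2s_k,\dots\}$ such that $w_k+\alpha d_k\ge0$ and
$$f(w_k)-f(w_k+\alpha d_k)\ge\delta\alpha^2\|d_k\|^2. \tag{3.5}$$
3. Set $w_{k+1}=w_k+\alpha_kd_k$.

We read the listing in [3] as its proofs do, with the MPRP direction recomputed at each iteration. If the denominator of $s_k$ vanishes, a case left undefined there, we put $s_k=1$. Since $\|p_k\|\le\|d_k\|$, in either case

$$s_k\ge\frac{\|p_k\|^2}{L\|d_k\|^2}. \tag{3.6}$$

The line search terminates, by (3.4) and because $d_k\in C_{w_k}$. If the algorithm stops, then $f(w_k)-f^*\le\sqrt{2\epsilon}/T$ by (3.2). It remains to study infinite runs.

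Call step $k$ *blocked* if its last rejected trial point is infeasible, that is, if $\alpha_k<s_k$ and $w_k+\rho^{-1}\alpha_kd_k\notin V$. Put

$$\Delta_k=f(w_k)-f(w_{k+1}),\qquad \kappa=1+\frac{2L}{\delta},\qquad a=\frac{\rho}{(L+\delta)\kappa^2}.$$

**Lemma 2.** *(One step) Every step of Algorithm A satisfies*

*(i) $\|d_k\|\le\kappa\|p_k\|$;*

*(ii) $\alpha_k\ge a$, unless the step is blocked;*

*(iii) $\alpha_k\|p_k\|^2\le\kappa\Delta_k$.*

*Proof.* (i) The case $k=0$ is clear. By (3.5) and the right half of (3.4),

$$\delta\alpha_k\|d_k\|^2\le\|p_k\|^2\le\|g_k\|^2.$$

In (3.3) we therefore have $\|u\|\|y\|\le L\alpha_k\|d_k\|^2\le(L/\delta)\|g_k\|^2$, so $\|d_{k+1}\|\le\kappa\|p_{k+1}\|$.

(ii) By (i) and (3.6), $s_k\ge a$. By (i) and the left half of (3.4), every $\alpha\in(0,a/\rho]$ satisfies (3.5). So if $\alpha_k<a$, the step $\alpha_k/\rho$ was tried, and it can only have been rejected as infeasible.

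(iii) By the left half of (3.4) and by (3.5),

$$\alpha_k\|p_k\|^2\le\Delta_k+\tfrac L2\alpha_k^2\|d_k\|^2\le\left(1+\tfrac{L}{2\delta}\right)\Delta_k\le\kappa\Delta_k.\qquad\square$$

**Theorem 1.** *(Convergence) Consider an infinite run of Algorithm A with $\sum_k\alpha_k=\infty$. This condition holds whenever infinitely many steps are unblocked. Then*

$$\liminf_{k\to\infty}\,(-g_k)^f\cdot d_k=0 .$$

*Moreover, $f(w_k)\to f^*$ and every limit point of $\{w_k\}$ is a minimizer. If the minimizer is unique, the whole sequence converges to it.*

*Proof.* The claim about unblocked steps follows from Lemma 2(ii). Summing Lemma 2(iii) gives

$$\sum_k\alpha_k\|p_k\|^2\le\kappa\,(f(w_0)-f^*),$$

so $\liminf\|p_k\|^2=0$. Since $f(w_k)$ decreases, (3.2) gives $f(w_k)\to f^*$. The rest follows from continuity of $f$ and compactness of $V$. □

**Remark 1.** The argument in [3] treats two cases. In the first, $\liminf\alpha_k>0$. In the second, $\alpha_k\to0$ along a subsequence on which $w_k+\rho^{-1}\alpha_kd_k$ is taken to be feasible. Either assumption implies the hypothesis of Theorem 1. In fact Lemma 2(ii) shows that the second never holds, since every step shorter than $a$ is blocked.

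To remove the hypothesis, only the blocked steps need to change.

**Algorithm B.** Proceed as in Algorithm A. When step $k$ is blocked, let $w_{k+1}$ instead be the point of $V$ nearest to $w_k-g_k/L$, and restart with $d_{k+1}=p_{k+1}$.

**Theorem 2.** *(Unconditional convergence) For all $A,T,\rho,\delta$ and all $w_0\in V$, after $n\ge1$ steps of Algorithm B,*

$$\min_{0\le k\le n}\,(-g_k)^f\cdot d_k\le\frac{K\,(f(w_0)-f^*)}{n},\qquad K=\max\{\kappa/a,\ 8L\}.$$

*Hence the algorithm stops within $\lceil K(f(w_0)-f^*)/\epsilon\rceil$ steps if $\epsilon>0$, and every infinite run satisfies all the conclusions of Theorem 1.*

*Proof.* Between restarts the method is Algorithm A. So Lemma 2 gives $\|p_k\|^2\le(\kappa/a)\Delta_k$ at every unblocked step.

At a blocked step we use the standard gradient projection estimate (compare [2]). Put $z=w_{k+1}-w_k$. The nearest point property says that $(g_k+Lz)\cdot v\ge0$ for all $v\in C_{w_{k+1}}$. Taking $v=-z$ and using (2.1) gives $\Delta_k\ge\frac L2\|z\|^2$. Taking $v=p_{k+1}$ gives

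$$\|p_{k+1}\|^2=-g_{k+1}\cdot p_{k+1}\le(g_k-g_{k+1}+Lz)\cdot p_{k+1}\le2L\|z\|\,\|p_{k+1}\|.$$

Hence $\|p_{k+1}\|^2\le8L\Delta_k$.

In both cases $\min\{\|p_k\|^2,\|p_{k+1}\|^2\}\le K\Delta_k$. Summing over $k<n$ proves the bound. The other conclusions follow from (3.2) as before. □

## 4. NEGATIVE RESULTS

This section concerns the original Algorithm A, in exact arithmetic. It is not needed for the proofs above.

### 4.1. Low dimensional example

**Proposition 1.** *(Failure of the printed theorem) Let*

$$A=\begin{bmatrix}1&1&1\\-1&-1&1\end{bmatrix},$$

*let $T,\rho,\delta$ be arbitrary, and let $\epsilon<2/3$. For almost every $w_0\in V$, Algorithm A never stops, $(-g_k)^f\cdot d_k\ge2/3$ for all $k$, and the iterates stay a positive distance away from the unique minimizer.*

*Proof.* Write the points of $V$ as

$$w=\left(\frac{t-b}2,\ \frac{t+b}2,\ \frac1T-t\right),\qquad |b|\le t\le\frac1T .$$

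Then $f(w)=\phi(t):=\log(1+e^{2t})-1/T$, and $\phi'\ge1$ for $t\ge0$. The unique minimizer is the vertex $t=b=0$.

All weights are positive exactly when $|b|<t<1/T$. At such a point $C_w=T_w=\mathbf 1^\perp$, so

$$p=\frac{\phi'(t)}3\,(-1,-1,2),\qquad\|p\|^2\ge\frac23.$$

As long as the iterates are positive, induction gives $d_k=p_k$. Indeed, the vectors $u=p_k$ and $y=p_k-p_{k+1}$ in (3.3) are parallel, so the fraction vanishes. A step therefore preserves $b$ and decreases $t$. The trial step $s_k$ is Newton's step along this line, so for some integer $j_k\ge0$,

$$t_{k+1}=t_k-\rho^{j_k}\frac{\phi'(t_k)}{\phi''(t_k)}=\psi_{j_k}(t_k),\qquad \psi_j(t):=t-\rho^{j}\,\frac{1+e^{2t}}2 .$$

Let $E(t_0)$ be the set of images of $t_0$ under finite compositions of the maps $\psi_j$. It is countable and does not depend on $b$. By Fubini's theorem, almost every initial point satisfies

$$0<|b|<t_0<1/T,\qquad |b|\notin E(t_0).$$

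Start from such a point, and suppose that $w_0,\dots,w_k$ are positive. Feasibility gives $t_{k+1}\ge|b|$, and equality is impossible because $t_{k+1}\in E(t_0)$. Hence $w_{k+1}$ is positive too. Thus $\|p_k\|^2\ge2/3$ and $t_k>|b|>0$ for every $k$. □

### 4.2. Runs with summable steps

The hypothesis of Theorem 1 is necessary for each individual run, on every problem. Part (a) below is a face identification argument of the kind developed by Burke and Moré [1].

**Proposition 2.** *(Converse of Theorem 1) If an infinite run of Algorithm A has $\sum_k\alpha_k<\infty$, then $\liminf_k\,(-g_k)^f\cdot d_k>0$.*

*Proof.* By Lemma 2(i) the directions are bounded, so $w_k$ converges to some $\bar w\in V$. Put $r_k=\|w_k-\bar w\|$ and $\bar g=g(\bar w)$. Choose $j$ with $\bar g_j$ minimal, and let $S=\{i:\bar g_i>\bar g_j\}$. There are $\gamma>0$ and $k_0$ such that

$$Lr_k\le\gamma,\qquad g_{k,i}-g_{k,j}>2\gamma\quad(i\in S)$$

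for all $k\ge k_0$. For these $k$ we have two implications.

(a) *If $\|p_k\|\le\gamma$, then $w_{k+1}$ vanishes on $S$.* Let $i\in S$ and $v=e_j-e_i$, so that $(g_k+p_k)\cdot v<0$. If $w_{k,i}>0$ or $p_{k,i}>0$, then $p_k+tv\in C_{w_k}$ for small $t>0$, contradicting (3.1). Hence $w_{k,i}=p_{k,i}=0$. Also $d_{k,i}=0$, because $d_k-p_k\in T_{w_k}$.

(b) *If $w_k$ vanishes on $S$, then $\|p_k\|\le Lr_k\le\gamma$.* Here $\bar g\cdot p_k=\sum_{i\in S}(\bar g_i-\bar g_j)p_{k,i}\ge0$. Therefore $\|p_k\|^2\le(\bar g-g_k)\cdot p_k\le Lr_k\|p_k\|$.

Suppose that $\liminf\|p_k\|=0$. Then (a) applies at some $k\ge k_0$. Alternating (a) and (b) gives $\|p_k\|\le Lr_k$ for all large $k$. For these $k$ we have $r_k>0$, since $p_k\ne0$ in an infinite run, and

$$r_{k+1}\ge r_k-\alpha_k\|d_k\|\ge(1-\kappa L\alpha_k)\,r_k.$$

Since $\sum\alpha_k<\infty$, a tail of the product $\prod(1-\kappa L\alpha_k)$ is positive. This contradicts $r_k\to0$. □

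## 5. CONCLUSION

The conclusion of [3, Theorem 2] holds for an infinite run of the published algorithm if and only if $\sum\alpha_k=\infty$, and this condition can fail from almost every initial point. Where the conclusion holds, it follows from three one-step inequalities and a telescoping sum. Replacing each blocked step by a projected gradient step makes it hold for every boosting problem and every initial point, with termination in $O(1/\epsilon)$ iterations.
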